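\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\bad}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Sne}{S_{n,\epsilon}}
\newcommand{\Lcov}{L_{\mathrm{cov}}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}

\title{Robust Estimation of Sparse Functionals by Weighting Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A small fraction of outliers can ruin the estimate of a sparse high-dimensional parameter. Du, Balakrishnan and Singh gave deterministic conditions under which a sparse functional can nevertheless be recovered in polynomial time, provided its covariance is a known, regular function of the functional. We give a short proof of their theorem. The main obstacle in their proof, and in its successors, is that the weighted covariance is not linear in the sample weights. We put the weights on \emph{pairs} of samples, which makes it linear. When the covariance is known, the estimator becomes one explicit semidefinite program, whose analysis rests on one scalar inequality applied twice. In general, the program is repeated a logarithmic number of times with an updated covariance. One of the five original conditions turns out to be unnecessary.
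\end{abstract}

\section{Introduction}
\label{sec:intro}

Sparsity makes estimation possible when the dimension $d$ far exceeds the sample size $n$, but it offers no protection against corrupted data. A standard model of corruption, due to \citet{huber64}, draws each sample from
\begin{equation}
\label{eq:model}
P_\epsilon=(1-\epsilon)P+\epsilon Q,
\end{equation}
where $P$ is the distribution of interest and nothing is assumed about $Q$. Polynomial-time estimators for this model in high dimensions were found by \citet{dkklms16} and \citet{lrv16}. \citet{dbs17} and, independently, \citet{li17} extended the approach to sparse problems; see also the merged paper \citep{bdls17}. The main theorem of \citet{dbs17} treats sparse means, covariances, and linear and generalized linear models together. Our subject is the proof of that theorem.

The principle behind the theorem comes from \citet{dkklms16}: if a reweighting of the sample has no excess variance, then its mean is accurate. Finding the weights is the difficult part. Second moments about the true mean are linear in the weights but cannot be computed, while second moments about the weighted mean can be computed but are not linear. \citet{dbs17} therefore run the ellipsoid method with an approximate separation oracle, which itself solves a semidefinite program (SDP). Most of their proof shows, by cases on the size of the current error, that the oracle remains valid although it is centered at the wrong point.

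Later work offers several other ways around this obstacle for mean estimation. One can filter the sample while tracking the inlier mass that is lost \citep{dkkps19,dk23,ip26}. One can analyze the non-convex landscape and then the convergence of a first-order method \citep{zjs20,cdggks21,ort26}. One can also move the center repeatedly, solving an SDP each time \citep{cdg19,dm22}. The shortest arguments we know for sparse means are those of \citet{zjs20} and \citet{cdggks21}. They do not treat a covariance that depends on the unknown parameter, and the latter assumes stability in a stronger norm. For the general theorem we know of no earlier proof other than the ellipsoid argument.

Our contribution is to remove the center from the problem. A covariance is half the second moment of a difference, so it is linear in weights placed on pairs of samples. We show that a simple polytope of pair weights is an adequate relaxation. The proof needs only the lower bound on inlier second moments that the principle above already uses, applied one more time. Thus no separation oracle, filtering invariant, landscape analysis or regret bound is needed, and there is no pruning step or initial estimator. The whole argument consists of three lemmas of a few lines each and a linear recursion. Its only outside ingredient is that SDPs can be solved in polynomial time, which the original proof also uses.

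Several ideas here are borrowed. The polytope is part of the first level of the lifting of \citet{sa90}. Taking differences to remove an unknown mean is classical, and \citet{dkkpp22} filter pairs for list-decodable sparse estimation. \citet{scv18} give each sample its own vector of capped weights, inside an outlier-removal loop. Closest in spirit is the work of \citet{kmz22}, who estimate a Gaussian from a sum-of-squares relaxation by using resilience outside the proof system. Our treatment of sparsity is a dual form of the relaxation of \citet{dgjl07}, which was brought to this problem by \citet{dbs17} and \citet{li17}. Our outer loop resembles that of \citet{dm22}, although it updates the covariance and theirs updates the center. The effect of an inexact covariance on dense mean estimation is also quantified by \citet{ort26}.

Section~\ref{sec:background} sets up the problem and Section~\ref{sec:main} states the theorem. Section~\ref{sec:algorithm} gives the algorithm and the three lemmas. All proofs are in Appendix~\ref{app:proofs}, and Appendix~\ref{app:time} checks the running time.

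\section{Background and Setup}
\label{sec:background}

We work in the setting of \citet{dbs17}, which we now recall.

\subsection{Robust estimation of a functional}

Given samples $x_1,\dots,x_n$ from \eqref{eq:model} and a known map $g$ with values in $\R^d$, put
\[
z_i=g(x_i),\qquad \theta=\mathbb{E}_{x\sim P}[g(x)],\qquad \Sigma=\mathrm{cov}_{x\sim P}(g(x)).
\]
The target $\theta$ is $s$-sparse, meaning that it has at most $s$ nonzero entries, where $1\le s\le d$. The covariance satisfies
\begin{equation}
\label{eq:lcov}
v^\top\Sigma v\le \Lcov\quad\text{for every $s$-sparse unit vector } v.
\end{equation}
Moreover $\Sigma=F(\theta)$ for a known, efficiently computable map $F$ such that, for all $\theta_1,\theta_2\in\R^d$,
\begin{equation}
\label{eq:lip}
\opnorm{F(\theta_1)-F(\theta_2)}\le L_F\|\theta_1-\theta_2\|_2+C\|\theta_1-\theta_2\|_2^2 .
\end{equation}
Here $C$ is a universal constant. Replacing $F$ by its symmetric part, we may take its values to be symmetric. We abbreviate $L=L_F+\sqrt{\Lcov}$ and assume $L>0$. (If $L=0$, then $\Sigma=0$ and a majority vote finds $\theta$.)

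\subsection{Two examples}

\noindent{\bf Sparse Gaussian mean:} Take $P=N(\theta,I)$ and $g(x)=x$. Then $F\equiv I$ and $L=1$.

\medskip
\noindent{\bf Sparse linear regression:} Take $y=\langle x,\theta\rangle+\zeta$ with independent $x\sim N(0,I)$ and $\zeta\sim N(0,1)$, and let $g(y,x)=yx$. Then $F(\beta)=(1+\|\beta\|_2^2)I+\beta\beta^\top$. This map satisfies \eqref{eq:lip} when $\theta_2=\theta$, with $L_F=4\|\theta\|_2$ and $C=2$, but not for all pairs of points. We will cover this weaker form of the assumption as well.

\section{Main Results}
\label{sec:main}

We first state the general theorem, and then specialize it.

\subsection{The deterministic theorem}

Let $\good$ index the samples drawn from $P$, and let $\bad$ index the others. The admissible weights are
\[
\Sne=\Big\{w\in\R^n:\ \sum_i w_i=1,\quad 0\le w_i\le \frac{1}{(1-2\epsilon)n}\Big\}.
\]
Write $w^*$ for the uniform distribution on $\good$, and $w^g$ for the distribution $w$ conditioned on $\good$. The errors in the first two weighted moments are
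\[
\Delta(w)=\sum_i w_i(z_i-\theta),\qquad
\cE(w)=\sum_i w_i(z_i-\theta)(z_i-\theta)^\top-\Sigma .
\]
The map $P_s$ keeps $s$ entries of largest magnitude of a vector and sets the rest to zero. Thus $\|P_s(m)\|_2$ is the maximum of $\langle v,m\rangle$ over $s$-sparse unit vectors $v$. For a symmetric matrix $M$, let $\|M\|_{s,\mathrm{op}}$ be the maximum of $|v^\top Mv|$ over the same vectors, and let $\|M\|_\infty=\max_{k,l}|M_{kl}|$.

\begin{thm}[Theorem 3.1 of \citealp{dbs17}]
\label{thm:main}
Let $0<\epsilon\le 1/5$ and $\delta\ge\epsilon$. For a constant $C_1>0$, put $\eta=C_1L\delta$ and $\tau=C_1L^2\delta$. Assume \eqref{eq:lcov}, \eqref{eq:lip} and
\begin{align}
|\bad|&\le 2\epsilon n, \label{eq:bad}\\
\|P_s(\Delta(w^g))\|_2&\le\eta\quad\text{for all } w\in\Sne, \label{eq:first}\\
\|\cE(w^*)\|_\infty&\le\tau/s, \label{eq:entry}\\
\|\cE(w^g)\|_{s,\mathrm{op}}&\le\tau\quad\text{for all } w\in\Sne. \label{eq:second}
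\end{align}
Then Algorithm~\ref{alg:main} runs in polynomial time and returns $\widehat\theta$ with
\[
\|\widehat\theta-\theta\|_2\le C_2\big(L_F+\sqrt{\Lcov}\big)\delta ,
\]
where $C_2$ depends only on $C_1$. If \eqref{eq:lip} is assumed only for $\theta_2=\theta$, the same conclusion holds provided $C\epsilon$ is below a sufficiently small absolute constant.
\end{thm}

Let us compare this with the original statement. That statement leaves the range of $\epsilon$ and $\delta$ implicit. Its proof requires $\epsilon$ to be sufficiently small and $\delta$ to be at least a large multiple of $\epsilon$ \citep[Lemma 4.2]{dbs17}, so our range contains theirs. The original also assumes $\|\Delta(w^*)\|_\infty\le\eta/s$, which we do not need. Finally, it assumes a bound $\|z_i\|_2\le D$. This plays no role in our error analysis, and the size of the data affects the running time only through its bit length.

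\subsection{Returning to the examples}

Since our hypotheses are a subset of the original ones, any verification of those hypotheses in a statistical model applies here unchanged. The last sentence of Theorem~\ref{thm:main} accommodates the covariance map of linear regression. For the sparse mean, and whenever $F$ is constant, no iteration is needed.

\begin{cor}[Known covariance]
\label{cor:known}
Under the hypotheses of Theorem~\ref{thm:main}, suppose $\Sigma$ is known. Then one round of Algorithm~\ref{alg:main}, started from $A_0=\Sigma$, already gives $\|\widehat\theta_0-\theta\|_2\le C_2L\delta$.
\end{cor}

\section{The Algorithm and Its Ingredients}
\label{sec:algorithm}

Algorithm~\ref{alg:main} turns a guess $A$ for the covariance into an estimate of $\theta$, and then applies $F$ to obtain a better guess. The first of these steps is an SDP built from two ingredients.

\paragraph{Weights on pairs:} For an $n\times n$ matrix $W$, we always write $w$ for its vector of row sums, $w_i=\sum_jW_{ij}$. Define
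\begin{align*}
\cW&=\Big\{W:\ w\in\Sne,\quad 0\le W_{ij}\le\frac{w_i}{(1-2\epsilon)n}\ \text{ for all } i,j\Big\},\\
V(W)&=\frac12\sum_{i,j}W_{ij}(z_i-z_j)(z_i-z_j)^\top .
\end{align*}
The set $\cW$ is a polytope and the map $V$ is linear. The constraints say that $w$ lies in $\Sne$, and that so does every nonzero row of $W$ after division by its sum. For $w\in\Sne$ the product $ww^\top$ belongs to $\cW$, and $V(ww^\top)$ is the covariance of the sample under $w$.

\paragraph{Entrywise slack:} When $n\ll d$, the empirical covariance of the inliers is close to $\Sigma$ entrywise but typically not in operator norm. We therefore allow a symmetric correction $U$ with small entries, which has little effect in sparse directions. The program is
\begin{equation}
\label{eq:sdp}
\min_{W,U,\lambda}\ \lambda\qquad\text{subject to}\qquad W\in\cW,\quad V(W)\preceq A+U+\lambda I,\quad s\|U\|_\infty\le\lambda .
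\end{equation}

\begin{algorithm}[ht]
\caption{Robust Sparse Estimation by Weighting Pairs}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $z_1,\dots,z_n$, $\epsilon$, $s$, and a numerical tolerance $\xi\in(0,\tau]$.
\STATE Set $A_0=0$ and $T=\lceil\log_2(d/\epsilon)\rceil$.
\FOR{$t=0,\dots,T$}
\STATE With $A=A_t$, find a feasible point $(W,U,\lambda)$ of \eqref{eq:sdp} with $\lambda$ within $\xi$ of the optimum.
\STATE Set $\widehat\theta_t=P_s\big(\sum_i w_iz_i\big)$.
\STATE Round $F(\widehat\theta_t)$ to a symmetric matrix $A_{t+1}$ with $\opnorm{A_{t+1}-F(\widehat\theta_t)}\le\xi$.
\ENDFOR
\STATE \textbf{Output:} $\widehat\theta=\widehat\theta_T$.
\end{algorithmic}
\end{algorithm}

The algorithm of \citet{dbs17} takes as input a threshold of order $\tau$. Here any positive lower bound $\xi$ on $\tau$ suffices.

\subsection{Analysis of the Algorithm}
\label{sec:analysis}

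From now on we assume the hypotheses of Theorem~\ref{thm:main}, and we set
\[
b=\frac{2\epsilon}{1-2\epsilon},\qquad \kappa=\tau+bL^2+\frac{\eta^2}{b}.
\]
By \eqref{eq:bad}, we have $w^*\in\Sne$, and every element of $\Sne$ gives mass at most $b$ to $\bad$. Note also that $\epsilon\le b\le4\epsilon$ and $b\le 2/3$.

\paragraph{The program finds weights of small variance:} Comparing with the product weights on the inliers gives the following bound.

\begin{lem}
\label{lem:sdp}
Let $\rho=\opnorm{A-\Sigma}$, and let $(W,U,\lambda)$ be feasible for \eqref{eq:sdp} with $\lambda$ within $\tau$ of the optimum. Then every $s$-sparse unit vector $v$ satisfies
\[
v^\top V(W)v\le v^\top\Sigma v+3\rho+4\tau .
\]
\end{lem}

\paragraph{Small variance gives an accurate mean:} This is the main step. For product weights it is the principle of \citet{dkklms16}, and the end of our proof follows their argument. The point is that the principle holds on all of $\cW$.

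\begin{lem}
\label{lem:pairs}
Let $W\in\cW$, let $v$ be an $s$-sparse unit vector, and suppose that $v^\top V(W)v\le v^\top\Sigma v+\gamma$ with $\gamma\ge0$. Then
\[
|\langle v,\Delta(w)\rangle|\le\eta+3\sqrt{b(2\gamma+4\kappa)} .
\]
\end{lem}

\paragraph{Hard thresholding:} A standard fact converts accuracy in sparse directions into $\ell_2$ accuracy. Versions of it appear in \citet{dbs17} and \citet{cdggks21}.

\begin{lem}
\label{lem:threshold}
For every $m\in\R^d$ we have $\|P_s(m)-\theta\|_2\le3\|P_s(m-\theta)\|_2$.
\end{lem}

Together, the lemmas show that a covariance error $\rho$ leads to an estimation error $O(\sqrt{b(\kappa+\rho)})$. By the regularity of $F$, the next covariance error is then at most $\rho/2+O(\kappa)$. Appendix~\ref{app:main} carries out this calculation.

\section{Conclusion and Further Questions}

Weighting pairs turns the search for good weights into an explicit convex problem, and the theorem of \citet{dbs17} then follows from elementary inequalities. The price is a program with $n^2$ weights, and we make no claim to compete in speed with filtering. It would be interesting to know whether the pairs can be restricted to the edges of a sparse graph without losing accuracy.

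\appendix

\section{Proofs for Section~\ref{sec:analysis}}
\label{app:proofs}

\subsection{Proofs of the Three Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
The matrix $W^*=w^*(w^*)^\top$ lies in $\cW$, and
\[
V(W^*)=\Sigma+\cE(w^*)-\Delta(w^*)\Delta(w^*)^\top\preceq A+\cE(w^*)+\rho I .
\]
By \eqref{eq:entry}, the triple $(W^*,\cE(w^*),\rho+\tau)$ is feasible, so $\lambda\le\rho+2\tau$. For an $s$-sparse unit vector $v$ we have $v^\top Uv\le\|U\|_\infty\|v\|_1^2\le s\|U\|_\infty\le\lambda$. Hence
\[
v^\top V(W)v\le v^\top Av+2\lambda\le v^\top\Sigma v+3\rho+4\tau. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pairs}]
Put $a_i=\langle v,z_i-\theta\rangle$ and $\sigma^2=v^\top\Sigma v\le L^2$. For every $u\in\Sne$ and $x\in\R$,
\begin{equation}
\label{eq:key}
\sum_{j\in\good}u_j(x-a_j)^2\ \ge\ (1-b)\big(x^2-2\eta|x|+\sigma^2-\tau\big)\ \ge\ (1-b)^2x^2+\sigma^2-\kappa .
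\end{equation}
For the first inequality, use $u_j\ge(1-b)u^g_j$, expand the square, and apply \eqref{eq:first} and \eqref{eq:second}. The second follows from $2\eta|x|\le bx^2+\eta^2/b$ and the definition of $\kappa$.

For each $i$ with $w_i>0$, apply \eqref{eq:key} with $u_j=W_{ij}/w_i$ and $x=a_i$. Averaging with the weights $w_i$ gives
\[
2\sigma^2+2\gamma\ \ge\ \sum_{i,j}W_{ij}(a_i-a_j)^2\ \ge\ (1-b)^2\sum_iw_ia_i^2+\sigma^2-\kappa .
\]
Apply \eqref{eq:key} again, now with $u=w$ and $x=0$. Since $b\sigma^2\le\kappa$,
\[
(1-b)^2\sum_{i\in\good}w_ia_i^2\ \ge\ (1-b)^2(\sigma^2-\kappa)\ \ge\ \sigma^2-3\kappa .
\]
The last two displays imply $(1-b)^2\sum_{i\in\bad}w_ia_i^2\le2\gamma+4\kappa$. Finally, use \eqref{eq:first} on $\good$, Cauchy--Schwarz on $\bad$, and $1-b\ge1/3$:
\[
\Big|\sum_iw_ia_i\Big|\le\eta+\Big(b\sum_{i\in\bad}w_ia_i^2\Big)^{1/2}\le\eta+3\sqrt{b(2\gamma+4\kappa)} . \qedhere
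\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Let $\cI$ be the set of $s$ coordinates kept by $P_s(m)$, and let $\cJ$ be a set of $s$ coordinates containing the support of $\theta$. With subscripts denoting restriction,
\[
P_s(m)-\theta=(m-\theta)_{\cI}+(m-\theta)_{\cJ\setminus\cI}-m_{\cJ\setminus\cI}.
\]
Since $|\cJ\setminus\cI|=|\cI\setminus\cJ|$, the choice of $\cI$ gives $\|m_{\cJ\setminus\cI}\|_2\le\|m_{\cI\setminus\cJ}\|_2=\|(m-\theta)_{\cI\setminus\cJ}\|_2$. So each of the three terms has norm at most $\|P_s(m-\theta)\|_2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:known}}
\label{app:main}

Let $r_t=\|\widehat\theta_t-\theta\|_2$, $\rho_t=\opnorm{A_t-\Sigma}$ and $K=36^2$. Combine the three lemmas, taking $\gamma=3\rho_t+4\tau$. As $\tau\le\kappa$ and $\eta^2\le b\kappa$, we obtain
\begin{equation}
\label{eq:round}
r_t\le3\Big(\eta+3\sqrt{12\,b(\kappa+\rho_t)}\Big)\le\sqrt{Kb(\kappa+\rho_t)} .
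\end{equation}
Also, since $b\le4\epsilon\le4\delta$,
\begin{equation}
\label{eq:scale}
b\kappa=\eta^2+b\tau+b^2L^2\le(C_1+4)^2L^2\delta^2 .
\end{equation}
When $A_0=\Sigma$ we have $\rho_0=0$, so these two bounds prove Corollary~\ref{cor:known}.

For the theorem, we may assume $4CKb\le1$. Indeed, if \eqref{eq:lip} holds for all pairs, then cutting a segment into $k$ equal pieces replaces $C$ by $C/k$. If it holds only for $\theta_2=\theta$, this is the assumption that $C\epsilon$ is small. Now \eqref{eq:lip}, the inequality $Lr_t\le KbL^2+r_t^2/(4Kb)$, and \eqref{eq:round} give
\begin{equation}
\label{eq:recursion}
\rho_{t+1}\le\tau+Lr_t+Cr_t^2\le\tau+KbL^2+\frac{r_t^2}{2Kb}\le\frac{\rho_t}{2}+2K\kappa .
\end{equation}
By \eqref{eq:lcov} for coordinate vectors, $\rho_0=\opnorm{\Sigma}\le\operatorname{tr}\Sigma\le dL^2$. Therefore
\[
\rho_T\le2^{-T}dL^2+4K\kappa\le\epsilon L^2+4K\kappa\le(4K+1)\kappa .
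\]
By \eqref{eq:round} and \eqref{eq:scale}, $r_T\le3K\sqrt{b\kappa}\le3K(C_1+4)L\delta$. The running time is verified in Appendix~\ref{app:time}. \qed

\section{Technical Details of the Running Time}
\label{app:time}

As usual, the data and parameters are taken to be rational, and polynomial time means polynomial in $n$, $d$ and their bit lengths. We use the following theorem of \citet{gls81}, as stated in \citet[Theorem 1.1]{dkv16}, where it is also proved by an interior point method.

\begin{quote}
Consider minimizing a rational linear function over the set $\mathcal F$ of positive semidefinite matrices in a rational affine space $\mathcal A$. Suppose we are given a rational $X_0\in\mathcal F$ and rationals $r,R>0$ such that $\mathcal F$ contains the Frobenius ball in $\mathcal A$ of radius $r$ about $X_0$, and lies in the ball of radius $R$ about $X_0$. Then a rational point of $\mathcal F$ with value within $\xi$ of the optimum can be found in time polynomial in the size of the data, $\log(R/r)$ and $\log(1/\xi)$.
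\end{quote}

Let $W^0$ have all entries equal to $n^{-2}$, and put $\Lambda=1+d\|V(W^0)-A\|_\infty$. The point $(W^0,0,\Lambda)$ is feasible for \eqref{eq:sdp}, so adding the constraint $\lambda\le\Lambda+1$ does not change the optimum. Collect the slacks of all inequalities in a block-diagonal matrix $X$. This matrix is an injective affine function of $(W,U,\lambda)$, which puts the program in the form above. At $(W^0,0,\Lambda)$ we have $X\succeq\epsilon n^{-2}I$, so we may take $r=\epsilon n^{-2}$. Every variable is at most $\Lambda+1$ in absolute value on the feasible set, which gives an $R$ of polynomial bit length.

It remains to check that bit lengths do not grow from round to round. In the rounding step, approximate each entry of $F(\widehat\theta_t)$ to within $\xi/d$ by an integer multiple of $\xi/d$. By \eqref{eq:recursion}, $\opnorm{A_t}\le\opnorm{\Sigma}+\rho_t\le2dL^2+4K\kappa$, so the bit length of $A_t$ has a polynomial bound independent of $t$. Each of the $T+1=O(\log(d/\epsilon))$ rounds therefore takes polynomial time.

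\end{document}
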